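# An Uncomputable Decidability Border for Pattern Fragments of First-Order Modal and Many-Sorted Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragments of First-order Modal Logic (FOML), such as the monodic and the bundled ones, are specified by syntactic patterns: how quantifiers and modalities are nested, and which variables occur in atoms. For the basic bundles, as for the classical prefix classes, the decidable cases fit in a small table. We prove that no effective classification exists in general. Given a nesting of bundles and the argument lists allowed at each place, no algorithm can tell whether the resulting fragment is decidable, or whether it has the finite model property. This holds with three variables and predicates of arity at most two, over both increasing and constant domains. Both questions are also undecidable for first-order classes given by a prefix and a set of argument lists.

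In many-sorted logic the atoms need not be restricted. For equality-free relational fragments generated by sorted axioms of the form $\forall x\exists y\bigwedge\forall z$, we prove a dichotomy. Each is decidable or $\Pi^0_1$-complete, according to whether pushes alternate boundedly in an associated two-stack system. The decidable side is recursively enumerable but not recursive.

## 1 Introduction

First-order Modal Logic (FOML) has two kinds of quantifiers: $\forall,\exists$ range over objects and $\Box,\Diamond$ over worlds. Their interaction lets us write $\exists x\Box\,\mathtt{opens}(x)$, *"the agent knows which key opens the door"*. It also makes satisfiability undecidable, already for unary predicates (Kripke 1962).

Decidability is regained by restricting the syntax. *Monodic* fragments limit the free variables below a modality (Wolter and Zakharyaschev 2001). *Bundled* fragments tie each quantifier to a modality (Wang 2017). Liu et al. (2023) sort the combinations of the four basic bundles into those with the finite model property, the undecidable ones, and a remainder that lacks the finite model property.

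Joshi and Padmanabha (2025) treat the remainder over increasing domains, the fragment $\exists\Box+\Box\exists$. They also recall a rule of thumb behind the classification: a $\forall\exists$ alternation produces infinite models, and three nested universal quantifiers on top of it produce a grid. Their wider aim is to understand the decidability border of FOML as well as that of First-order Logic.

In First-order Logic the prefix-vocabulary classes are classified by a finite table, and Gurevich's Classifiability Theorem explains why such a table had to exist (Börger, Grädel, and Gurevich 1997). The undecidable $\forall\exists\forall$ class has been classified further by the argument lists of its binary atoms (Dreben, Kahr, and Wang 1962; Aanderaa and Lewis 1974). Sorted quantifiers give additional decidable classes (Abadi, Rabinovich, and Sagiv 2010).

These restrictions concern operators and variables, and ignore what a formula says. This raises a general question: *can any effective rule separate the decidable patterns from the undecidable ones?*

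**Our contribution.** We show that none can, in each of the three settings of Figure 1. The fragments involved are governed by reversible systems with two stacks. We call such a system *tame* if the letters that a run leaves on the stacks were pushed with boundedly many changes of stack, and *wild* otherwise. We prove that tameness is exactly the condition for decidability, and that it is recursively enumerable (r.e.) but not recursive.

| Logic | Fragment given by | Fragments covered | Tame | Wild |
|---|---|---|---|---|
| FOML | nested bundles and argument lists | a computable family | finite model property | $\Pi^0_1$-complete |
| First-order | prefix and argument lists | a computable family | finite model property | $\Pi^0_1$-complete |
| Many-sorted | quantifiers only | all $\forall\exists\forall$ shapes (Definition 4) | decidable; finite model property may fail | $\Pi^0_1$-complete |

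*Figure 1: The three dichotomies, without equality or function symbols. In each row it is undecidable which of the last two columns applies.*

The main technical step is to show that a tame system behaves like a system with one stack (Theorem 13). The atoms of a Herbrand model can then be redefined in monadic second-order logic.

Decidability is already known to be an undecidable property of propositional modal logics given by axioms (Chagrov and Zakharyaschev 1997, Chapter 17) or by first-order frame conditions (Michaliszyn 2026). There the input is a statement that can describe a computation. A pattern asserts nothing, and a decidability proof must cover every sentence that fits it. So our machine is built into the way ground instances overlap, and all its configurations matter, reachable or not.

For this reason we reduce from the periodicity problem of Kari and Ollinger (2008). Hillebrand et al. (1995) use the related mortality problem in a similar role for Datalog boundedness. We read a reversible machine as acting on two stacks, as Belk and Bleak (2017) do. The cones of Section 5.2 follow an idea of Muller and Schupp (1985).

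**Organization of the paper.** Section 2 defines the fragments and states the results. Section 3 introduces stack systems and their dichotomy, which is proved in Sections 4 and 5. Section 6 shows that tameness is undecidable. Sections 7 and 8 transfer these facts to the three logics, and Section 9 concludes.

## 2 Preliminary

FOML formulas are taken in negation normal form. They are built from literals $P(\bar x)$, $\neg P(\bar x)$ by $\land,\lor$ and the *operators* $\forall x,\exists x,\Box,\Diamond$. Predicates may be nullary. There is no equality, and there are no constants or function symbols.

An *increasing domain model* consists of a Kripke frame, a nonempty domain $\delta(w)$ for each world with $\delta(w)\subseteq\delta(v)$ whenever $w\to v$, and an interpretation of the predicates at each world. Quantifiers at $w$ range over $\delta(w)$. In a *constant domain model* all the $\delta(w)$ coincide.

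A fragment is *decidable*, or *$\Pi^0_1$-complete*, if its satisfiability problem is. It has the *finite model property* if each of its satisfiable sentences has a model with finitely many worlds and objects. Unsatisfiability is r.e. in all our logics, so the finite model property implies decidability.

We use two facts about monadic second-order logic (MSO).

- **Rabin's theorem** (Rabin 1969). For finite $F$, the MSO theory of the tree $F^*$ with its successor functions is decidable, uniformly in $F$. The same follows for a finite disjoint union of such trees with named roots.
- **Composition** (Shelah 1975). For every MSO formula $\varphi(x,z)$ there is an $r$ such that, for $a\in H_1$ and $b\in H_2$, the truth of $\varphi(a,b)$ in the disjoint union $H_1\sqcup H_2$ depends only on the MSO theories of quantifier rank $r$ of $(H_1,a)$ and $(H_2,b)$. Over a finite relational signature there are finitely many such theories.

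### 2.1 Pattern fragments

A *bundle* is a nonempty word of operators. Every formula is a $\land,\lor$-combination of *pieces*. A piece is either a literal or a formula $\beta\theta'$, where $\beta$ is a bundle and $\theta'$ does not begin with an operator.

**Definition 1 (Pattern fragment).** For a formula $\theta$, the fragment $L(\theta)$ is the closure under $\land$ and $\lor$ of:

- all literals, with any predicate, that have the same argument list as some literal piece of $\theta$;
- all formulas $\beta\varphi$ such that $\beta\theta'$ is a piece of $\theta$ and $\varphi\in L(\theta')$.

Thus $L(\theta)$ keeps the bundles of $\theta$, their nesting and the argument lists, and leaves connectives and predicates free. Every bundled fragment is a union of pattern fragments. So are the monodic fragment and the fragments given by a bound on variables or arities.

**Theorem 2.** *There is a computable sequence $\theta_0,\theta_1,\dots$ of FOML sentences, with three variables and predicates of arity at most two, for which the following holds over both increasing and constant domain models.*

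1. *Each $L(\theta_n)$ has the finite model property or is $\Pi^0_1$-complete.*
2. *The set of $n$ in the first case is r.e. but not recursive.*

So no algorithm tells from $\theta$ whether $L(\theta)$ is decidable, or whether it has the finite model property. Moreover, the undecidable patterns are not r.e. Hence every sound recursively axiomatized theory fails to prove the undecidability of some of them.

For a first-order prefix $\pi$ and a finite set $\mathcal A$ of lists of its variables, let $[\pi,\mathcal A]$ be the class of equality-free relational sentences with prefix $\pi$ whose atoms all have argument lists in $\mathcal A$.

**Theorem 3.** *Statements 1 and 2 of Theorem 2 also hold for a computable sequence of classes $[\pi_n,\mathcal A_n]$ with prefixes of the form $\exists\forall\exists^*\forall^*$.*

In many-sorted logic, sorts are nonempty and each argument position of a predicate has a fixed sort.

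**Definition 4 (Shape).** A *$\forall\exists\forall$ shape* is a finite set $T$ of triples $(A,B,K)$, where $A,B$ are sorts and $K$ is a finite set of sorts. The fragment $\mathrm{FO}[T]$ consists of the finite conjunctions of sentences $\exists x\,\psi$ and $\forall x\forall z\,\psi$ over any sorts, and of sentences

$$\forall x{:}A\ \exists y{:}B\ \Big(\psi_0(x,y)\land\bigwedge_{C\in K}\forall z{:}C\ \psi_C(x,y,z)\Big),\qquad (A,B,K)\in T.$$

The formulas $\psi,\psi_0,\psi_C$ are arbitrary quantifier-free relational formulas without equality.

**Theorem 5.** *For every $\forall\exists\forall$ shape $T$, the fragment $\mathrm{FO}[T]$ is decidable if the stack system $\mathcal S_T$ of Section 8 is tame, and $\Pi^0_1$-complete otherwise. The set of decidable shapes is r.e. but not recursive.*

## 3 Stack systems

**Definition 6 (Stack system).** A *stack system* $\mathcal S=(Q,F,E)$ has finite sets of states $Q$, letters $F$ and edges $E\subseteq Q\times\{1,2\}\times F\times Q$. A *configuration* is a triple $(q,a,b)$ with $q\in Q$ and $a,b\in F^*$. The words $a,b$ are stacks 1 and 2, with their tops on the right. An edge $(q,i,f,q')$ allows two *moves*:

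- from $q$ to $q'$, pushing $f$ on stack $i$;
- from $q'$ to $q$, popping $f$ from stack $i$.

A *run* is a finite sequence of consecutive moves, starting anywhere. Factors and reverses of runs are runs. A run can be replayed with different contents below the letters that it touches. We write $h_1,h_2$ for the heights of the stacks and put $h=h_1+h_2$.

A push is *pending* in a run if its letter is not popped later in that run. A pop is *pending* if its letter was not pushed earlier in that run. Reversal exchanges the two notions.

A *chain* in a run is a sequence of pushes, in order of time and on alternating stacks, whose letters are all still present just after the last of them. The system is **tame** if the lengths of its chains are bounded, and **wild** otherwise. Pending moves and chains depend only on the heights along a run.

An *$\mathcal S$-theory* is a finite set of universally closed, equality-free first-order axioms. It may use constants, unary predicates, binary predicates and unary function symbols. Each binary predicate belongs to one state, and each function symbol is a *copy* of one letter. Each axiom is a Boolean combination of the atoms in one of the following lists.

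- **(A)** Unary atoms on one constant.
- **(B)** Unary atoms on $x$ and $g(x)$, for one function symbol $g$.
- **(C)** For one state $q$: unary atoms on $x,z$, and atoms $P(x,z)$ with $P$ of state $q$.
- **(D)** For one edge $(q,1,f,q')$ and one copy $g$ of $f$: unary atoms on $x,g(x),z$, atoms $P(x,z)$ of state $q$, and atoms $P'(g(x),z)$ of state $q'$. For an edge on stack 2, the binary atoms are $P(z,x)$ and $P'(z,g(x))$.

We read a ground term as a word: its constant, followed by its function symbols from the inside out.

**Theorem 7.** *Let $\mathcal S$ be a stack system.*

1. *If $\mathcal S$ is wild, satisfiability of $\mathcal S$-theories is $\Pi^0_1$-complete, even for Horn theories with one constant and three copies of each letter.*
2. *If $\mathcal S$ is tame, every satisfiable $\mathcal S$-theory has a finite model.*
3. *The set of tame systems is r.e. but not recursive.*

The next three sections prove the three parts.

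## 4 Wild systems

We use one constant $c$ and three copies $f,f^0,f^1$ of each letter $f$. For a ground term $a$, let $\mathrm{bits}(a)\in\{0,1\}^*$ be its sequence of superscripts.

Call a relation $R$ between binary words of equal length *regular* if a finite automaton accepts exactly the interleavings $d_1d'_1\cdots d_nd'_n$ of its pairs. We let the states of the automaton record whether the next bit comes from the first word (turn 1) or the second (turn 2).

The Horn theory $\mathrm{Gen}(R)$ has binary predicates $G_{q,s}$ and $R_q$ of state $q$, where $s$ ranges over the states of the automaton and $s_0$ is initial. For all $q$ and $f$ it contains

$$Z(c),\qquad Z(x)\to Z(f(x)),\qquad Z(x)\land Z(z)\to G_{q,s_0}(x,z),$$

$$G_{q,s}(x,z)\to R_q(x,z)\qquad\text{for accepting } s.$$

For each edge $(q,1,f,q')$ it contains

$$G_{q,s}(x,z)\leftrightarrow G_{q',s}(f(x),z)\qquad\text{for all } s,$$

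$$G_{q,s}(x,z)\to G_{q',s'}(f^d(x),z)\qquad\text{for all transitions } s\xrightarrow{d}s' \text{ of turn 1}.$$

Edges on stack 2 have the same axioms in the second argument, with turn 2. Different relations $R$ use different predicates.

**Lemma 8.**

1. *If $R_q(a,b)$ holds in the least Herbrand model of $\mathrm{Gen}(R)$, then $(\mathrm{bits}(a),\mathrm{bits}(b))\in R$.*
2. *Let $\mathcal S$ be wild and $n\ge1$. There are a state $q$ and, for each $d\in\{0,1\}^n$, terms $a[d],b[d]$ with bits $d$, such that $\mathrm{Gen}(R)$ entails $R_q(a[d],b[d'])$ for every regular $R$ and all $(d,d')\in R$ of length $n$.*

*Proof.* (1) By induction on derivations, $G_{q,s}(a,b)$ implies that the automaton can reach $s$ by reading $\mathrm{bits}(a)$ and $\mathrm{bits}(b)$ alternately.

(2) Take a run with a chain of length $2n$ that starts on stack 1, and cut the run after the last push of the chain. Put the bits of $d$ as superscripts on the chain's pushes on stack 1, and those of $d'$ on its pushes on stack 2. Leave all other letters plain. No letter with a superscript is popped, so the axioms follow the run move by move. Its last configuration has the form $(q,a[d],b[d'])$, as required. ∎

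*Proof of Theorem 7(1).* Take a Turing machine with a one-way infinite tape, started on blanks. Code its configurations on finite initial segments of the tape as binary words, with a block of fixed length per cell. The one-step relation $\mathit{Step}$ and the equality relation $\mathit{Eq}$ are regular.

The initial and the halting configurations form regular languages. So Horn axioms of kinds (A) and (B), with one unary predicate per automaton state, define predicates $\mathit{Init}$ and $\mathit{Halt}$ on the terms with such bits. Add $\mathrm{Gen}(\mathit{Step})$, $\mathrm{Gen}(\mathit{Eq})$ and, for all $q$,

$$\mathit{Init}(x)\to X(x),\qquad X(x)\land \mathit{Step}_q(x,z)\to Y(z),$$

$$Y(z)\land \mathit{Eq}_q(x,z)\to X(x),\qquad \neg\big(X(x)\land \mathit{Halt}(x)\big).$$

Consider the least Herbrand model of all axioms but the last. By Lemma 8(1), $X$ and $Y$ hold only of terms whose bits code reachable configurations. So the theory is satisfiable if the machine does not halt.

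If it halts, code its computation by words $d_0,\dots,d_l$ of one length $n$. By Lemma 8(2) we derive $X(a[d_0])$, $Y(b[d_1])$, $X(a[d_1])$, and so on up to $X(a[d_l])$. This contradicts the last axiom. ∎

The same construction gives a single test for wildness. Let $\mathit{Ne}$ be inequality of words of equal length. Let $\iota_{\mathcal S}$ consist of $\mathrm{Gen}(\mathit{Eq})$, $\mathrm{Gen}(\mathit{Ne})$ and the axioms $\neg(\mathit{Eq}_q(x,z)\land \mathit{Ne}_q(x,z))$.

**Lemma 9.** *The theory $\iota_{\mathcal S}$ is satisfiable. If $\mathcal S$ is wild, it has no finite model.*

*Proof.* Satisfiability follows from Lemma 8(1). Let $\mathcal S$ be wild. For $d\ne d'$, every model satisfies $\mathit{Eq}_q(a[d],b[d])$ and $\mathit{Ne}_q(a[d'],b[d])$. So the $2^n$ terms $a[d]$ denote distinct elements, for every $n$. ∎

## 5 Tame systems

Throughout this section $\mathcal S$ is tame, and $k$ bounds the length of its chains.

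### 5.1 Height cannot be moved between the stacks

A run is *rising* if $h$ never drops below its initial value. A run is *$D$-stable* if every rising factor of it, or of its reverse, has at most $D$ pending pops on each stack. We shall prove that one $D$ works for all runs.

A *loop* is a run from $(q,\alpha,\beta)$ to $(q,\gamma\alpha,\delta\beta)$. It is *mixed* if both $\gamma$ and $\delta$ are nonempty.

**Lemma 10.**

1. *There is no mixed loop.*
2. *In any run, the pending pops on one stack split the pending pushes on the other into at most $k+1$ groups.*

*Proof.* (1) A mixed loop can be repeated any number of times. Each round raises both heights, and within a round neither height dips by more than $d=|\alpha|+|\beta|$. So any $d+1$ consecutive rounds contain a pending push on each stack. This gives arbitrarily long chains.

(2) Otherwise there are pending pushes $p_l$ on one stack and pending pops $r_l$ on the other, in the order $p_1,r_1,\dots,p_n,r_n$, with $n>k$. Walk back and forth along the run: forward until just after $r_n$, back until just before $p_2$, forward until just after $r_{n-1}$, back until just before $p_3$, and so on. This walk is again a run.

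Once the walk stays after $p_l$, the letter pushed at $p_l$ survives. Crossing $r_l$ backwards is a push, and its letter survives once the walk stays before $r_l$. So the last crossings of $p_1,r_n,p_2,r_{n-1},\dots$ form a chain. The walk can be continued until this chain has length $n>k$, a contradiction. ∎

Let $\{i,j\}=\{1,2\}$ and $m\ge1$. An *$m$-peak on $(i,j)$* is a run that

- begins with a pending push on stack $i$ and ends with a pending pop on stack $j$, and
- has $m$ pending pushes on stack $i$ that all precede $m$ pending pops on stack $j$.

Its reverse is an $m$-peak on $(j,i)$.

**Lemma 11.** *A run that has no $m$-peak as a factor is $2m(k+1)$-stable.*

*Proof.* Call a factor from time $s$ to time $u$ an *$N$-transfer to stack $i$* if there are integers $\ell_i,\ell_j$ with

$$h_i(s)\le \ell_i,\qquad h_j(u)\le \ell_j,\qquad h\ge \ell_i+\ell_j+N\ \text{ throughout.}$$

We show by induction on $n$ that an $N$-transfer to stack $i$ with $N\ge 2mn$ contains a chain of length $n$ starting on stack $i$. The case $n=0$ is trivial.

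Let $n\ge1$. Shrink the factor so that $u$ is the first time with $h_j\le\ell_j$, and $s$ is the last time before $u$ with $h_i\le\ell_i$. It now begins with a pending push on stack $i$ and ends with a pending pop on stack $j$. Since $h_j(s)\ge\ell_j+2m$, there is a first time $t>s$ with $h_j(t)=\ell_j+m$.

If $h_i\ge\ell_i+m$ held on all of $[t,u]$, there would be $m$ pending pushes before $t$ and $m$ pending pops after it, and the factor would be an $m$-peak. So $h_i(t')<\ell_i+m$ for some $t'\in[t,u]$. Then $[t,t']$ is an $(N-2m)$-transfer to stack $j$, with levels $\ell_j+m$ and $\ell_i+m$. It contains a chain of length $n-1$ starting on stack $j$, and the push at time $s$ extends this chain.

A rising factor with $N$ pending pops on stack $j$ is an $N$-transfer to stack $i$. Hence $N<2m(k+1)$. The reverse run has no $m$-peak either, so the same bound applies to it. ∎

At a given time in a run, the *frozen part* of a stack is its longest prefix that is not touched in the rest of the run. The remainder is the *active part*.

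**Lemma 12.** *For each $D$ there is an $M(D)$ with the following property. In every $D$-stable run with at least $M(D)$ pending pushes on stack 1, there is a time whose state $q$ and active parts $\alpha,\beta$ admit a loop from $(q,\alpha,\beta)$ to $(q,\gamma\alpha,\beta)$ with $\gamma$ nonempty. The same holds with the stacks exchanged.*

*Proof.* Let there be $M$ pending pushes on stack 1. Call a time $t$ *low* if $h$ never drops below $h(t)$ afterwards. At low times both active parts have length at most $D$.

Let $t_0$ be a time at which $h$ is minimal. Both $t_0$ and the final time are low. The run traced backwards from $t_0$ is rising, so at most $D$ of the $M$ pushes precede $t_0$. Hence the frozen part of stack 1 grows by at least $M-D$ after $t_0$.

From one low time to the next, $h$ grows by at most 1. Frozen parts never shrink, and at a low time their total length lies between $h-2D$ and $h$. So each grows by at most $2D+1$ from one low time to the next. Thus there are at least $(M-D)/(2D+1)$ low times with pairwise different frozen parts of stack 1.

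For large $M$, two of these times have the same $(q,\alpha,\beta)$. The factor between them gives a loop from $(q,\alpha,\beta)$ to $(q,\gamma\alpha,\delta\beta)$ with $\gamma$ nonempty. By Lemma 10(1), $\delta$ is empty. ∎

**Theorem 13.** *For every tame system there is a $D$ such that all its runs are $D$-stable.*

*Proof.* By Lemma 11 it suffices to find an $m$ for which there is no $m$-peak. Let $c_i(\pi)$ be the greatest length of a chain in the run $\pi$ that starts on stack $i$. The *weight* of a peak $\pi$ on $(i,j)$ is

$$c_i(\pi)+c_j(\pi^{-1})\le 2k.$$

We show by induction on $n$ that, for some $m_n$, no $m_n$-peak has weight at most $n$. The case $n=2k$ proves the theorem. Weights are positive, so we may take $m_0=1$.

For the step put $m=m_{n-1}$, $D=2m(k+1)$ and $m_n=(k+1)M(D)+1$. Suppose that $\pi$ is an $m_n$-peak of weight at most $n$, say on $(1,2)$. Let $\pi^\circ$ be $\pi$ without its first and last moves.

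**Claim.** *Every $m$-peak $\rho$ inside $\pi^\circ$ contains a push on stack 1 and a pop on stack 2 that are pending in $\pi$.*

Suppose that $\rho$ is on $(2,1)$. The first move of $\pi$ extends every chain of $\rho$ that starts on stack 2, so $c_2(\rho)<c_1(\pi)$. By reversal, $c_1(\rho^{-1})<c_2(\pi^{-1})$. Then $\rho$ has weight below $n$, against the induction hypothesis.

So $\rho$ is on $(1,2)$, and its last move is a pop on stack 2. Suppose that this pop is not pending in $\pi$. Its letter was then pushed in $\pi$ before $\rho$, and is present until the last move of $\rho$. The first move of $\pi$ and this push together extend every chain of $\rho$ that starts on stack 1. Hence $c_1(\rho)<c_1(\pi)$, while $c_2(\rho^{-1})\le c_2(\pi^{-1})$. Again the weight is too small.

So the last move of $\rho$ is pending in $\pi$. By reversal, so is its first move. This proves the claim.

Fix $m_n$ pushes and $m_n$ pops witnessing that $\pi$ is a peak. By Lemma 10(2), some factor $I$ of $\pi^\circ$ contains $M(D)$ of these pushes, ends with one of them, and contains no pop on stack 2 that is pending in $\pi$. Symmetrically, some factor $J$ of $\pi^\circ$ contains $M(D)$ of these pops, begins with one of them, and contains no push on stack 1 that is pending in $\pi$. The factor $I$ precedes $J$. By the claim and Lemma 11, both are $D$-stable.

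Apply Lemma 12 to $I$ and stack 1. This gives a time $t$ and a loop. Let $a$ be the frozen part of stack 1 at $t$, relative to $I$. Since $I$ ends with a push on stack 1 that is pending in $\pi$, the word $a$ is untouched from $t$ to the end of $\pi$.

Apply Lemma 12 also to $J^{-1}$ and stack 2. This gives a time $u$, a second loop, and a frozen part $b$ of stack 2 that is untouched from the start of $\pi$ to $u$.

Write the configurations at $t$ and $u$ as $(q,a\alpha,b\beta)$ and $(q',a\alpha',b\beta')$. The active part of stack 2 at $t$, relative to $I$, is a suffix of $\beta$, because $I$ does not touch $b$. Likewise, the active part of stack 1 at $u$, relative to $J^{-1}$, is a suffix of $\alpha'$. So the first loop, the factor $[t,u]$ and the second loop give runs

$$\lambda_1:(q,\alpha,\beta)\to(q,\gamma\alpha,\beta),\qquad \sigma:(q,\alpha,\beta)\to(q',\alpha',\beta'),\qquad \lambda_2:(q',\alpha',\beta')\to(q',\alpha',\delta\beta'),$$

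with $\gamma,\delta$ nonempty. Replaying $\lambda_1,\sigma,\lambda_2,\sigma^{-1}$ in turn leads from $(q,\alpha,\beta)$ to $(q,\gamma\alpha,\delta\beta)$. This is a mixed loop, contrary to Lemma 10(1). ∎

### 5.2 Definable solutions

Let $H$ be a finite disjoint union of copies of $F^*$, expanded by finitely many subsets. We now let stacks be nodes of $H$, with height meaning depth. *Definable* means MSO-definable in $H$.

A *constraint system* has a finite set of labels. It specifies which labels are allowed at each configuration, and which pairs of labels are allowed at the two ends of each move. It is definable if, for each state or edge and each choice of labels, this is a definable condition on the two stacks. A *solution* is a labelling of all configurations that obeys the constraints.

**Lemma 14.** *If a definable constraint system over a tame stack system has a solution, then it has a definable solution.*

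*Proof.* A *cone* of level $n$ is a connected component of the graph of configurations with $h\ge n$ that contains a configuration with $h=n$. Its *bag* is its set of configurations with $h=n$. Removing the bag leaves cones of level $n+1$, its *children*. Each component of the whole graph is a cone, and is partitioned by the bags of that cone and its descendants. Every move joins the bag of a cone to the bag of one of its children.

*Types.* Let $a$ and $b$ be the shortest contents of stacks 1 and 2 in a cone $C$. Since $C$ is connected, all its members have the form $(q,a\alpha,b\beta)$. By Theorem 13, $|\alpha|,|\beta|\le D$ for members of the bag. The *type* $t$ of $C$ is the set of triples $(q,\alpha,\beta)$ coming from its bag. There are finitely many types.

The cone consists of everything reachable from its bag without touching $a,b$ or going below its level. So it is obtained by prefixing $a,b$ to a set that depends only on $t$. We write $C_t[a,b]$ for the result of this prefixing, for arbitrary nodes $a,b$. Its children are the sets $C_{t'}[a\gamma,b\delta]$, where $(t',\gamma,\delta)$ runs through a finite list that depends only on $t$.

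These lists define a finite directed graph on types. In each strongly connected component of this graph, either all internal arcs have empty $\gamma$ or all have empty $\delta$. Otherwise some cone $C_t[a,b]$ would contain $C_t[a\gamma,b\delta]$ with $\gamma,\delta$ both nonempty. A run inside it between corresponding members of the two bags would then give a mixed loop.

*Extendable labellings.* Let $\mathrm{Ext}(t,a,b)$ be the set of labellings of the bag that extend to $C_t[a,b]$ and obey the constraints inside that set. This is the greatest family with the following property: each member is allowed on the bag and, for each child, is compatible with some member of the child's set.

We define $\mathrm{Ext}$ one strongly connected component at a time, starting from the terminal ones. Along internal arcs one of $a,b$ is constant, say $b$. For fixed $b$, the family is a tuple of subsets of $H$, indexed by a type and a labelling. It is the greatest fixed point of a definable monotone operator, and is therefore definable.

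*Descendants.* A descending path through triples $(t,a,b)$ enters each strongly connected component at most once, and changes only one of $a,b$ while inside it. The descendant relation is thus a finite union of compositions of single steps and of transitive closures in one node variable, with the other variable as a parameter. Hence it is definable. This remains true when a value from a finite set is carried along the path by a definable rule.

In particular, membership in $C_t[a,b]$ is definable. So is the statement that $C_t[a,b]$ is closed under moves, which says that it is a whole component. Each component is described by exactly one triple.

*The solution.* Order the labellings of each type. Give the bag of each component the least member of its set $\mathrm{Ext}$, which is nonempty because a solution exists. Give the bag of each child the least member of its set $\mathrm{Ext}$ that is compatible with the parent's labelling. This is a solution, and by the last two paragraphs it is definable. ∎

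*Proof of Theorem 7(2).* Take a Herbrand model of the $\mathcal S$-theory, with universe $H_0$. Replacing each letter of $\mathcal S$ by its copies gives a tame system, since its runs project to runs of $\mathcal S$ with the same heights.

Let $H$ be the disjoint union of two marked copies of $H_0$, each expanded by the unary predicates. We constrain only configurations $(q,a,b)$ with $a$ in the first copy and $b$ in the second. A label gives the truth values on $(a,b)$ of the binary predicates of state $q$. The axioms (C) and (D) then form a definable constraint system, and the Herbrand model gives a solution.

Reinterpret the binary predicates by a definable solution from Lemma 14. The result is still a model. By composition, $H_0$ has a finite colouring such that the truth of every unary or binary atom depends only on the colours of its arguments.

Keep one representative of each colour. Interpret each constant, and each value $g(a)$, by the representative of its colour. Every instance of an axiom has the same truth value as before, so this finite structure is a model. ∎

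## 6 Tameness is undecidable

By Lemma 9 and Theorem 7(2), a system $\mathcal S$ is tame exactly when $\iota_{\mathcal S}$ has a finite model. So tameness is r.e. It remains to show that it is not recursive.

Consider Turing machines with a two-way infinite tape, move instructions $(s,\mathsf L,s')$ and $(s,\mathsf R,s')$, and write instructions $(s,a,s',a')$. A machine configuration is a state together with an arbitrary tape, seen from the head. The machine is *complete and reversible* if its step relation is a bijection $\Theta$ on configurations. It is *uniformly periodic* if $\Theta^n$ is the identity for some $n\ge1$.

**Theorem 15** (Kari and Ollinger 2008; see Belk and Bleak 2017, Theorem 2.4). *It is undecidable whether a given complete reversible Turing machine is uniformly periodic.*

We may assume at least two tape symbols, since otherwise there are only finitely many configurations. Then uniform periodicity is equivalent to a uniform bound on the displacement of the head.

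Indeed, suppose $\Theta^n$ is the identity. Any $n$ steps have net displacement zero, since otherwise they shift the distant part of the tape, which can be chosen freely. So the displacement never exceeds $n$. Conversely, bounded displacement bounds the size of all forward orbits by some $M$. The orbits are cycles by injectivity, so $\Theta^{M!}$ is the identity.

Given such a machine $\mathcal M$, define a stack system $\mathcal S_{\mathcal M}$ whose letters are the tape symbols. Its *main states* are the classes $[s,a]$ of pairs of a state and a scanned symbol, under the equivalence generated by the write instructions. For each instruction $(s,\mathsf R,s')$ or $(s',\mathsf L,s)$ and all symbols $a,a'$, add a new state $r$ and the two edges

$$([s,a],1,a,r),\qquad ([s',a'],2,a',r).$$

They give the moves $([s,a],u,wa')\leftrightarrow(r,ua,wa')\leftrightarrow([s',a'],ua,w)$. Thus the stacks hold the tape on the two sides of the head.

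**Lemma 16.** *If $\mathcal M$ is uniformly periodic, the heights vary by a uniformly bounded amount along the runs of $\mathcal S_{\mathcal M}$. Otherwise there are rising runs with arbitrarily many pending pops on one stack.*

*Proof.* Fill the tape beyond the stacks arbitrarily. A run between main states corresponds to a sequence of forward and backward steps of $\mathcal M$, with $h_1$ tracking the head position. As $\Theta$ is a bijection, opposite steps cancel, and the sequence reduces to one in a single direction. So bounded displacement bounds the variation of both heights.

Conversely, every finite computation of $\mathcal M$ is simulated by a run in which each head move is a push followed by a pop. This run is rising. A displacement of $n$ gives at least $n$ pending pops on one stack. ∎

In the first case chains are bounded, so $\mathcal S_{\mathcal M}$ is tame. In the second it is wild, by Theorem 13. With Theorem 15, this proves Theorem 7(3).

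## 7 Modal and first-order fragments

Fix a stack system $\mathcal S$ and number its states $1,\dots,N-1$. We construct fragments that have the finite model property when $\mathcal S$ is tame and are $\Pi^0_1$-complete when it is wild. Enumerating all stack systems and applying Theorem 7(3) then gives Theorems 2 and 3.

*Proof of Theorem 2.* We represent a state by a modal depth. For an edge $e=(q,i,f,q')$, let

$$\eta_e=\begin{cases}\Box^qPxz\land\Box^{q'}Pyz&\text{if } i=1,\\ \Box^qPzx\land\Box^{q'}Pzy&\text{if } i=2.\end{cases}$$

Let $E_f$ be the set of edges with letter $f$, let $p$ be nullary, and put

$$\begin{aligned}\theta_{\mathcal S}={}&\Diamond^Np\ \land\ \exists x\,Ux\ \land\ \bigwedge_{q}\forall x\forall z\,(Ux\land Uz\land\Box^qPxz)\\ &\land\ \bigwedge_{f}\forall x\exists y\Big(Ux\land Uy\land\bigwedge_{e\in E_f}\forall z\,(Ux\land Uy\land Uz\land\eta_e)\Big).\end{aligned}$$

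*Wild case.* Translate an $\mathcal S$-theory into $L(\theta_{\mathcal S})$ as follows.

1. Put the axioms in negation normal form, and prefix each binary literal of state $q$ with $\Box^q$.
2. Collect the axioms on each constant under one $\exists x$.
3. Collect the axioms on each function symbol $g$ under one $\forall x\exists y$, writing $y$ for $g(x)$.
4. Add the conjunct $\Diamond^Np$.

A model of the theory gives a constant domain model on a path of length $N$. Conversely, suppose the translation holds at $w_0$ in an increasing domain model. Choose a path $w_0\to\dots\to w_N$. On $\delta(w_0)$, read the unary predicates at $w_0$ and the predicates of state $q$ at $w_q$. With Skolem functions, this is a model of the theory. So Theorem 7(1) applies under both semantics.

*Tame case.* Let $\varphi\in L(\theta_{\mathcal S})$ hold at $w_0$ in an increasing domain model. It suffices to find a finite constant domain model of those pieces of $\varphi$ that hold at $w_0$.

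Choose a path $w_0\to\dots\to w_l$ with $l\le N$ as large as possible. Consider first the true pieces that do not begin with $\Diamond$. Replace each subformula $\Box^q\psi$, with $\psi$ free of operators, by truth if $q>l$. Otherwise replace it by $\psi$, with every predicate $P$ renamed to a predicate $P_q$ of state $q$. The resulting first-order sentences hold on $\delta(w_0)$ when $P_q$ is read at $w_q$.

Skolemize them, and name each subformula $\forall z\,\psi$ below $\forall x\exists y$ by a new unary predicate of $x$. This gives a satisfiable $\mathcal S$-theory, which has a finite model by Theorem 7(2).

Place that model on a path of length $l$, interpreting $P$ at depth $q$ by $P_q$. The pieces considered so far hold at the root. If some pieces $\Diamond^N\psi$ were true, then $l=N$ and each such $\psi$ is a satisfiable propositional formula. For each, add a successor satisfying $\psi$ to the world at depth $N-1$. The other pieces have modal depth below $N$ and are unaffected. ∎

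*Proof of Theorem 3.* We now represent a state by an arity. Write $\langle s,t\rangle_q$ for the list $(s,t,\dots,t)$ of length $q+1$. A predicate used only on such lists acts as a binary predicate of state $q$.

Take the prefix $\exists c\,\forall x\,\exists\bar y\,\forall\bar z$. It has a variable $y_g$ for each of the three copies $g$ of each letter. It has a variable $z_r$ for each state $r$, and for each pair $r=(e,g)$ of an edge and a copy of its letter. Let $\mathcal A$ consist of:

- all lists of length one;
- $\langle x,z_q\rangle_q$ for each state $q$;
- $\langle x,z_r\rangle_q$ and $\langle y_g,z_r\rangle_{q'}$ for $r=((q,1,f,q'),g)$;
- $\langle z_r,x\rangle_q$ and $\langle z_r,y_g\rangle_{q'}$ for $r=((q,2,f,q'),g)$.

Every theory from Theorem 7(1) can be written in this class, which settles the wild case.

For the tame case, take a satisfiable sentence of the class. Fix the truth values of the atoms on $c$ as in some model, and put the matrix in conjunctive normal form. Split each clause into the literals containing $z_r$, for each $r$, the unary literals on each $y_g$, and those on $x$. No atom contains two of the $z_r$, so each $\forall z_r$ can be moved to its own part. Skolemizing and naming each part by a unary predicate of $x$ gives a satisfiable $\mathcal S$-theory. A finite model of this theory gives one of the sentence. ∎

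## 8 Many-sorted fragments

For a shape $T$, the stack system $\mathcal S_T$ has the pairs of sorts as states and the triples of $T$ as letters. For $f=(A,B,K)$ and $C\in K$, it has the edges

$$((A,C),1,f,(B,C))\qquad\text{and}\qquad((C,A),2,f,(C,B)).$$

We view $f$ as a function from $A$ to $B$. A configuration is *well-sorted* if its stacks are terms of the sorts given by its state. Moves preserve well-sortedness. Every run can be replayed on well-sorted configurations, by replacing the untouched bottoms of the stacks with constants. We prove Theorem 5 in three steps.

### 8.1 Wild shapes

Use the theories of Section 4, with one constant and one version of each unary predicate for every sort. Choose the run in Lemma 8(2) well-sorted. After the axioms on each function symbol are collected under one $\forall x\exists y$, these theories lie in $\mathrm{FO}[T]$. The proof of Theorem 7(1) is unchanged, so $\mathrm{FO}[T]$ is $\Pi^0_1$-complete.

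### 8.2 Tame shapes

Atoms may now have three distinct arguments, and $(a,b)$ and $(b,a)$ describe the same pair of elements. We deal with both points by treating nearby terms separately.

Take $D\ge1$ from Theorem 13. Skolemize the given sentence $\varphi$ and add a constant of each sort. Let $H$ be the forest of words consisting of a constant followed by function symbols. Replace the letters of $\mathcal S_T$ by their copies, which preserves tameness and $D$-stability.

Call a ground atom or a configuration *near* if its terms are pairwise at distance at most $2D$ in $H$, and *far* otherwise. Terms in different trees are at infinite distance. A near atom is determined by its predicate, its first argument and the short paths to its other arguments. So the truth values of all near atoms are coded by finitely many subsets of $H$. Nullary atoms are coded at a fixed root.

Given such subsets, define a constraint system on the well-sorted configurations.

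- A label at $(a,b)$ assigns truth values to the atoms over $\{a,b\}$. It must agree with the near atoms, and satisfy the $\forall x\forall z$ axioms that apply to $(a,b)$ or $(b,a)$.
- Two labels are allowed on the move between $(a,b)$ and $(g(a),b)$ if some assignment to the atoms over $\{a,g(a),b\}$ agrees with them and with the near atoms, and satisfies the corresponding instance of $\psi_C$. Stack 2 is treated symmetrically.

This system is definable. It is invariant under the *mirror* map, which exchanges the two stacks.

**Lemma 17.** *The sentence $\varphi$ is satisfiable if and only if, for some truth values of the near atoms, all instances of the axioms not involving $z$ hold and the constraint system has a solution.*

*Proof.* A Herbrand model provides the values and the solution. Conversely, take values and a solution. We first make the solution mirror-invariant.

No component of the graph of far configurations is its own mirror image. Otherwise, take a member with least $h$ and stacks $a,b$. A rising run leads from it to its mirror image, turning $a$ into $b$ on one stack and $b$ into $a$ on the other. By $D$-stability, the longest common prefix of $a$ and $b$ has height at least $\max(|a|,|b|)-D$. So the configuration is near, a contradiction.

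The far components therefore come in mirror pairs. Keep the solution on one component of each pair and reflect it onto the other. Labels of near configurations are fixed by the near atoms and are already mirror-invariant. So the result is a mirror-invariant solution. It gives consistent values to all atoms with at most two distinct arguments.

It remains to assign the far atoms with three distinct arguments $a,g(a),b$. In such an atom $b$ is adjacent to neither of the other terms, since $2D\ge2$. So its arguments determine the only instance in which it can occur. Take its value from one assignment witnessing the constraint for that instance. Now all ground instances hold. ∎

By Lemma 14, the solution in Lemma 17 can be taken definable from the subsets that code the near atoms. For a given tuple of MSO formulas, consider the statement that there are values of the near atoms as in Lemma 17 for which these formulas define a solution. This is an MSO sentence about $H$, so it is decidable by Rabin's theorem.

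Enumerating all tuples shows that satisfiability for $\mathrm{FO}[T]$ is r.e. It is also co-r.e., and hence decidable.

The finite model property can fail here. The shape $\{(A,A,\{B\}),(A,B,\emptyset)\}$ is tame, since each run uses only one stack. Its fragment contains

$$\forall x{:}A\,\exists y{:}B\ Mxy\ \land\ \forall x{:}A\,\exists y{:}A\,\forall z{:}B\,\Big(\big((Mxz\lor Rxz)\to Ryz\big)\land\neg(Mxz\land Rxz)\Big).$$

This holds in $\mathbb N$ with $M$ as $=$ and $R$ as $>$. In a finite model the witnesses of sort $A$ would return to some $a$, and $Mab$ would imply $Rab$. With $B$ read as the worlds, this is the mechanism behind the infinity axiom for $\exists\Box+\Box\exists$ in Liu et al. (2023) and Joshi and Padmanabha (2025).

### 8.3 Sorts can simulate states

The decidable shapes are exactly the tame ones, so they are r.e. To show that they are not recursive, we simulate $\mathcal S_{\mathcal M}$ by a shape. The state will be stored in temporary letters, called *caps*, on top of the stacks.

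First annotate each state $q$ with parities $p_1(q),p_2(q)$ for the two heights. Annotate each letter with its stack and the parity before it is pushed, and discard unused letters. Runs lift to this annotated system and project from it, so Lemma 16 still holds.

Take four *base sorts* $S_{i,p}$, for $i\in\{1,2\}$ and $p\in\{0,1\}$. There are two kinds of caps.

- A state $q$ has two caps $(q,1)$ and $(q,2)$. The cap $(q,i)$ sits on $S_{i,p_i(q)}$.
- An edge $e$ on stack $i$ has one cap, also called $e$. It sits on $S_{j,p}$, where $j$ is the other stack and $p$ is the common value of $p_j$ at the endpoints of $e$.

Define a symmetric *adjacency* on caps. The cap $(q,1)$ is adjacent to $(q,2)$. The cap of an edge on stack $i$ is adjacent to $(q,i)$ for both endpoints $q$ of that edge.

Give each cap $\kappa$ a new sort $[\kappa]$. The shape $T_{\mathcal M}$ consists of:

- for each cap $\kappa$ sitting on $S$, the triple $(S,\ [\kappa],\ \{[\kappa']:\kappa'\text{ adjacent to }\kappa\})$;
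- for each letter $f$ with stack $i$ and parity $p$, the triple $(S_{i,p},\ S_{i,1-p},\ \{[e]:e\text{ has letter }f\})$.

So a cap can be added or removed only while an adjacent cap is on the other stack. An ordinary letter can be pushed or popped only while the cap of one of its edges is on the other stack.

**Lemma 18.** *The system $\mathcal S_{T_{\mathcal M}}$ is tame if and only if $\mathcal M$ is uniformly periodic.*

*Proof.* Represent $(q,a,b)$ by the stacks $a,b$ with the two caps of $q$ on top. An edge $e=(q,1,f,q')$ is simulated by seven moves: remove $(q,2)$, add $e$, remove $(q,1)$, push $f$, add $(q',1)$, remove $e$, add $(q',2)$. Stack 2 is symmetric, and pops are simulated by reversal.

At least one cap is always present. So if we begin with one cap removed, rising runs are simulated by rising runs. If $\mathcal M$ is not uniformly periodic, Lemma 16 and Theorem 13 show that $\mathcal S_{T_{\mathcal M}}$ is wild.

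Conversely, take a nonempty run of $\mathcal S_{T_{\mathcal M}}$, replayed on well-sorted stacks that start at base sorts. Up to mirroring, stack $i$ uses only the sorts $S_{i,p}$ and the caps that sit on them. No letter applies to a cap sort, so each stack has at most one cap, on top. Every configuration of the run has at least one cap, and has two only if they are adjacent.

Decode a configuration by removing its caps. Take its state to be $q$ if a cap $(q,i)$ is present. If a cap $e$ is present, take the endpoint of $e$ that has the current parities. Adjacent caps give the same answer.

A move on a cap leaves the decoded configuration unchanged. A move on an ordinary letter, with the cap $e$ on the other stack, decodes to a move along $e$. So each height stays within 1 of the corresponding height along a run of $\mathcal S_{\mathcal M}$. If $\mathcal M$ is uniformly periodic, the heights vary boundedly by Lemma 16, and hence chains are bounded. ∎

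With Theorem 15, this completes the proof of Theorem 5.

## 9 Conclusion

Tables such as those for the basic bundles and the classical prefixes cannot be extended effectively to all patterns. For the fragments studied here there is still a dichotomy with an exact criterion, and decidability can be certified by a finite model of the single theory $\iota_{\mathcal S}$. Undecidability has no complete system of checkable certificates.

The results have three limits, each of which leaves a question.

- Theorem 2 fixes the nesting of bundles and restricts argument lists. It does not cover fragments in which a set of bundles may be nested freely over arbitrary atoms.
- Section 8.3 uses witnesses shared by several universal quantifiers. We do not know whether tameness is decidable when every set $K$ has at most one element, that is, for conjunctions of prenex $\forall\exists\forall$ sentences.
- We do not know whether the dichotomy of Theorem 5 extends to equality or to arbitrary sorted quantifier structures.
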